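# AN EXACT BACKTRACKING THRESHOLD FOR STRONG CONVERGENCE OF AN EXTRAGRADIENT ALGORITHM ON AFFINE SPLIT VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial extragradient algorithm of Nkwuda, Oguntuase and Abass for split variational inequalities obtains strong convergence from viscosity weights whose sum diverges. We determine how far this requirement can be dropped for problems with affine data. Suppose that the weights and the inertial displacements are summable, that the step size for the split constraint is an admissible constant, and that $\varphi\ge1$ is nondecreasing. We prove that all runs in which the Armijo search backtracks in $O(N^{1/4}\varphi(N))$ of the first $N$ iterations converge strongly if and only if $\sum_n n^{-1}\varphi(n)^{-4/3}=\infty$. Thus $N^{1/4}(\log N)^{3/4}$ backtracking iterations are always harmless, and neither exponent can be increased. For general admissible step sizes we obtain an exact test of the same kind in every $\ell^p$ norm with $1\le p<2$.

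**MSC 2020.** 47H05; 47H09; 47J25; 49J40.

**Key words.** Armijo line search, extragradient methods, split variational inequality problems, strong convergence, counterexample, integral test.

## 1. INTRODUCTION

Throughout, $H_1$ and $H_2$ are real Hilbert spaces. A mapping $S$ of a Hilbert space into itself is called

1. monotone, if $\langle Sx-Sy,x-y\rangle\ge0$ for all $x,y$;
2. $L$-Lipschitz, if $\|Sx-Sy\|\le L\|x-y\|$ for all $x,y$ (nonexpansive when $L=1$, a contraction when $L<1$);
3. $\kappa$-strictly pseudocontractive, where $0\le\kappa<1$, if $\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2$ for all $x,y$;
4. skew, if it is bounded and linear with $S^*=-S$.

Let $C\subset H_1$ be closed and convex, let $f:H_1\to H_1$ be monotone and $L$-Lipschitz, and let $A:H_1\to H_2$ be a nonzero bounded linear operator. Let $T:H_2\to H_2$ be $\kappa$-strictly pseudocontractive, with fixed point set $F(T)$. We consider the problem of finding $x\in C$ such that

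$$\langle f(x),y-x\rangle\ge0\quad\forall\,y\in C,\qquad Ax\in F(T).\tag{1}$$

Its solution set $\Gamma$ is always assumed to be nonempty.

Problem (1) extends the split variational inequality problem of Censor, Gibali and Reich [7]. For nonexpansive $T$, Tian and Jiang [17] solved it with the following version of Korpelevich's method [12]:

$$\begin{cases}w_n=P_C(x_n-\tau_nA^*(I-T)Ax_n),\\ y_n=P_C(w_n-\lambda_nf(w_n)),\\ x_{n+1}=P_C(w_n-\lambda_nf(y_n)).\end{cases}\tag{2}$$

They proved weak convergence when $\tau_n$ and $\lambda_n$ stay in compact subsets of $(0,1/\|A\|^2)$ and $(0,1/L)$.

Nkwuda, Oguntuase and Abass [13] replaced the last projection by Tseng's correction [18]. They also added inertia, the line search used in [16], and a viscosity step. In their algorithm, $g$ is a contraction on $H_1$ and $T_\beta=\beta I+(1-\beta)T$ with $\beta\in[\kappa,1)$.

**Algorithm 1**

**Initialization.** Choose $\gamma>0$, $l,\mu\in(0,1)$ and $x_0,x_1\in H_1$.

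**Step 1.** Put $u_n=x_n+\theta_n(x_n-x_{n-1})$ and
$$w_n=P_C(u_n-\tau_nA^*(I-T_\beta)Au_n),\qquad y_n=P_C(w_n-\lambda_nf(w_n)).$$
The Armijo rule takes as $\lambda_n$ the first of $\gamma,\gamma l,\gamma l^2,\dots$ for which
$$\lambda_n\|f(w_n)-f(y_n)\|\le\mu\|w_n-y_n\|.\tag{3}$$

**Step 2.** Put $z_n=y_n-\lambda_n(f(y_n)-f(w_n))$ and $x_{n+1}=\alpha_ng(x_n)+(1-\alpha_n)z_n$.

With $\tau_n$ in the same range as for (2), their result reads as follows.

**Theorem 1.1** ([13, Theorem 3.4]). *Let $\alpha_n\in(0,1)$ and $0\le\theta_n<\theta<1$. Suppose that $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\theta_n/\alpha_n\to0$ and $\sum\theta_n\|x_n-x_{n-1}\|<\infty$. Then $\{x_n\}$ converges strongly to the point $z=P_\Gamma g(z)$.*

For nonlinear data some regularization is to be expected, in view of the counterexamples in [4, 6, 8, 9]. The situation is less clear when the problem is **affine**, by which we mean that $C$ is a closed affine subspace and that $f$ and $T$ are affine. Iterates of a linear averaged mapping converge strongly without regularization, by a theorem of Baillon, Bruck and Reich [2]. Bauschke and Gao showed that this survives variable step sizes.

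**Theorem 1.2** ([3, Theorem 1.3]). *If $S$ is linear and nonexpansive and $\tau_n\in[\varepsilon,1-\varepsilon]$ for some $\varepsilon>0$, then the iteration $x_{n+1}=(1-\tau_n)x_n+\tau_nSx_n$ converges strongly.*

**Remark 1.3.** The known linear results do not decide whether Algorithm 1 needs $\sum\alpha_n=\infty$ on affine problems.

1. The proof of Theorem 1.2 uses the fact that the iteration operators commute. In a split problem they need not commute.
2. A perturbation argument reaches step sizes that differ from constants by a summable sequence. For a line search, this allows only finitely many changes of the step.
3. Sakai [15] proved strong convergence for quasi-periodic products of orthogonal projections, but an extragradient step need not be self-adjoint. The divergent products of projections in [10, 11] omit a factor for arbitrarily long periods, whereas Algorithm 1 applies both $f$ and $T$ in every iteration.

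In this paper we show that the answer is governed by how often the line search backtracks. Put
$$b(N)=\#\{n\le N:\lambda_n\ne\gamma\}.$$
Suppose that $\tau_n$ is constant and that $\alpha_n$ and $\theta_n\|x_n-x_{n-1}\|$ are summable. For nondecreasing $\varphi\ge1$, Theorem 3.6 states that the bound $b(N)=O(N^{1/4}\varphi(N))$ guarantees strong convergence on all affine problems exactly when
$$\sum_{n\ge1}\frac1{n\,\varphi(n)^{4/3}}=\infty.$$
In particular, the hypothesis $\sum\alpha_n=\infty$ cannot be removed from Theorem 1.1, even for linear problems with a unique solution. Theorem 3.5 gives the corresponding exact test for the growth of the $\ell^p$ norm of $\lambda_n-r\tau_n$, where $r$ is a constant and $1\le p<2$. That test also applies to (2). We know of no earlier threshold of this kind.

Two ideas are borrowed. The use of the correlations $\langle x_n,x_{n+j}\rangle$ comes from the theory of odd nonexpansive mappings [1, 2]. The plan of moving a unit vector along an orthonormal sequence with summable losses underlies [9, 10, 11]. What we add is an averaged correlation estimate, a construction that matches it exactly, and a way to make the Armijo rule produce the required steps.

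## 2. PRELIMINARIES

We write $U\lesssim V$ if $U\le cV$ for a constant $c$, whose permitted dependence is specified where it matters. The first three lemmas are known.

**Lemma 2.1** ([19]). *If $T$ is $\kappa$-strictly pseudocontractive and $\beta\in[\kappa,1)$, then $T_\beta$ is nonexpansive and $F(T_\beta)=F(T)$.*

**Lemma 2.2** ([16]). *The Armijo rule is well defined, and $\min\{\gamma,\mu l/L\}\le\lambda_n\le\gamma$.*

**Lemma 2.3** ([14]). *Let $\Gamma$ be a nonempty subset of a Hilbert space. If $\lim\|x_n-z\|$ exists for each $z\in\Gamma$ and all weak cluster points of $\{x_n\}$ lie in $\Gamma$, then $\{x_n\}$ converges weakly to a point of $\Gamma$.*

**Lemma 2.4.** *Let $\delta>0$ and let $\{e_k\}_{k\ge0}$ be nonnegative and summable. There is a positive summable sequence $\{E_k\}$ such that $E_k\ge e_k$ and*
$$E_j\le2^{\delta|j-k|}E_k\qquad\forall\,j,k\ge0.\tag{4}$$
*In particular, $E_k\ge2^{-\delta k}E_0$.*

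*Proof.* Take $E_k=\sum_{i\ge0}2^{-\delta|i-k|}(e_i+2^{-i})$. □

The next lemma rests on the classical Newton expansion of entire functions of small exponential type (see [5]).

**Lemma 2.5.** *Let $\rho>0$ and $k_0\ge0$. Let $L_k$, $k>k_0$, be integers with $1\le L_k<2^k$, and put $I_k=\{2^k,\dots,2^k+L_k-1\}$. There is $\psi=(\psi_j)_{j\ge0}\in\ell^2$ such that*
$$\sum_{j=0}^n\binom nj\rho^j\psi_j$$
*is positive for $n\in\bigcup_{k>k_0}I_k$ and negative for every other $n\ge1$.*

*Proof.* The entire function
$$\Psi(\zeta)=-\prod_{k>k_0}\Big(1-\frac{\zeta}{2^k-\frac12}\Big)\Big(1-\frac{\zeta}{2^k+L_k-\frac12}\Big)$$
has the required signs at the positive integers. The reciprocals of its zeros are summable, so $|\Psi(\zeta)|\le c_\varepsilon \mathrm e^{\varepsilon|\zeta|}$ for every $\varepsilon>0$.

Let $\Delta$ be the forward difference operator. Cauchy's estimate on circles of radius $j/\varepsilon$ gives, for $j\ge1$,
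$$|\Delta^j\Psi(0)|\le\max_{[0,j]}|\Psi^{(j)}|\le c_\varepsilon\, j!\,(\varepsilon/j)^j\mathrm e^{\varepsilon j+j}\le c_\varepsilon(\varepsilon \mathrm e^{1+\varepsilon})^j.$$
Taking $\varepsilon$ small shows that $\psi_j=\rho^{-j}\Delta^j\Psi(0)$ defines an element of $\ell^2$. By Newton's formula, the sum in the statement equals $\Psi(n)$. □

## 3. MAIN RESULT

In this section problem (1) is affine and $\varphi:[1,\infty)\to[1,\infty)$ is nondecreasing. A **run** is a sequence generated by the formulas of Algorithm 1, with steps $\lambda_n$ not necessarily chosen by the Armijo rule, such that:

- **(A1)** $0<\inf\tau_n\le\sup\tau_n<1/\|A\|^2$;
- **(A2)** $\alpha_n\in[0,1)$, $\theta_n\ge0$, $\sum\alpha_n<\infty$ and $\sum\theta_n\|x_n-x_{n-1}\|<\infty$;
- **(A3)** $0<\inf\lambda_n\le\sup\lambda_n<\infty$, and (3) holds for all $n$.

Armijo steps satisfy (A3) by Lemma 2.2. So do arbitrary steps in a compact subset of $(0,1/L)$, for a suitable $\mu$.

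Take any $x^*\in\Gamma$ as the origin of $H_1$, and $Ax^*$ as the origin of $H_2$. Then $C$ is a linear subspace, $T$ is linear and $f(0)\perp C$. The vector $f(0)$ affects neither the problem nor the algorithm, so we may assume that $f$ is linear. Put
$$P=P_C,\qquad M=PfP,\qquad G=A^*(I-T_\beta)A.$$
The operator $M$ is monotone, and Lemma 2.1 gives
$$\langle Gv,v\rangle\ge\tfrac12\|(I-T_\beta)Av\|^2\ge\frac{\|Gv\|^2}{2\|A\|^2}.\tag{5}$$
Hence the formula
$$|v|^2=\|v-Pv\|^2+\langle Gv,v\rangle+\langle Mv,v\rangle+\|Mv\|^2$$
defines a continuous seminorm whose kernel is $\Gamma$.

For $B\in\{M,G\}$, write $B_s=(B+B^*)/2$ and $B_a=(B-B^*)/2$. Since $B_s\ge0$ and $B^*=2B_s-B$, we have
$$|\langle B_su,v\rangle|\le|u|\,|v|,\qquad \|Bv\|+\|B^*v\|+\|B_av\|\lesssim|v|\lesssim\|v\|.\tag{6}$$

Finally, $P(w_n-\lambda_nfy_n)=Pz_n$. Thus (2) is obtained from Algorithm 1 by taking $\alpha_n=\theta_n=\beta=0$ and replacing $z_n$ by $Pz_n$.

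**Lemma 3.1.** *For every run, every $n$ and every $v\in H_1$:*

1. $|u_n|^2\lesssim\|u_n\|^2-\|z_n\|^2$;
2. $|\langle z_n-u_n+(\lambda_nM_a+\tau_nG_a)u_n,v\rangle|\lesssim|u_n|\,|v|$.

*Both estimates remain true with $Pz_n$ in place of $z_n$. The constants depend only on $\mu$, $\|A\|$, the bounds in (A1) and (A3), and an upper bound for $\|f\|$.*

*Proof.* We omit the index $n$ and put $u'=u-\tau Gu$. Then
$$w=Pu',\qquad y=w-\lambda Mw,\qquad z=y+\lambda^2fMw.$$

(1) By (5),
$$\|w\|^2=\|u'\|^2-\|u'-w\|^2\le\|u\|^2-2\tau(1-\tau\|A\|^2)\langle Gu,u\rangle-\|u'-w\|^2.$$
Since $y\in C$, we have $\lambda\langle fw,y\rangle=\langle w-y,y\rangle$. Expanding $\|z\|^2$ and using (3), we get
$$\|z\|^2\le\|w\|^2-(1-\mu^2)\|w-y\|^2-2\lambda\langle My,y\rangle.$$
Let $d=(\|u\|^2-\|z\|^2)^{1/2}$. These two inequalities and (5) show that each of
$$\langle Gu,u\rangle^{1/2},\quad\|u-u'\|,\quad\|u'-w\|,\quad\|w-y\|,\quad\|Mw\|,\quad\langle My,y\rangle^{1/2}$$
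is $\lesssim d$. Moreover,
$$\|u-Pu\|\le\|u-w\|,\qquad \|Mu\|\le\|Mw\|+\|M\|\|u-w\|,$$
$$\langle Mu,u\rangle^{1/2}\le\langle My,y\rangle^{1/2}+\|M\|^{1/2}\|u-y\|.$$
Therefore $|u|\lesssim d$.

(2) The norms $\|u-u'\|$, $\|u'-w\|$ and $\|Mw\|$ are $\lesssim|u|$. Direct substitution gives
$$z-u+\lambda Mu+\tau Gu=(I-P)\big[w-u'+\lambda^2fMw\big]+M\big[\lambda(u-w)+\lambda^2Mw\big].$$
Both brackets have norm $\lesssim|u|$. We take the inner product with $v$, use $\|(I-P)v\|+\|M^*v\|\lesssim|v|$, and remove $M_s$ and $G_s$ by (6). This proves (2).

Passing from $z$ to $Pz$ does not increase the norm, and in the last identity it only deletes the term $\lambda^2(I-P)fMw$. □

**Lemma 3.2.** *Every run converges weakly to a point of $\Gamma$, and $\lim\|x_n-z\|$ exists for each $z\in\Gamma$. The numbers $\epsilon_n=\|u_n-x_n\|+\|x_{n+1}-z_n\|$ are summable, $\sum|x_n|^2<\infty$, and*
$$|\langle x_{n+1}-x_n+(\lambda_nM_a+\tau_nG_a)x_n,v\rangle|\lesssim|x_n|\,|v|+\epsilon_n\|v\|\qquad\forall\,v\in H_1.\tag{7}$$
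*In particular, $\|x_{n+1}-x_n\|\lesssim|x_n|+\epsilon_n$.*

*Proof.* Since $\|z_n\|\le\|u_n\|$, we have
$$\|x_{n+1}\|\le\|x_n\|+\alpha_n\|g(0)\|+\|u_n-x_n\|.$$
By (A2), $\{\|x_n\|\}$ converges. As $x_{n+1}-z_n=\alpha_n(g(x_n)-z_n)$, it follows that $\sum\epsilon_n<\infty$. Lemma 3.1(1) now gives
$$|u_n|^2\lesssim\|x_n\|^2-\|x_{n+1}\|^2+O(\epsilon_n),$$
so $\sum|x_n|^2<\infty$.

A continuous seminorm is weakly lower semicontinuous, so all weak cluster points lie in $\Gamma$. The origin was an arbitrary point of $\Gamma$, and therefore Lemma 2.3 applies. Estimate (7) follows from Lemma 3.1(2). The last assertion follows from (6) and (7). □

From now on, the origin is the weak limit of the run. Suppose that
$$\lambda_nM_a+\tau_nG_a=h_nK+c_nM_a,\qquad 0<\inf h_n\le\sup h_n<\infty,\tag{8}$$
where $K$ is a fixed linear combination of $M_a$ and $G_a$.

Put $t_1=0$ and $t_{n+1}=t_n+h_n$, and let $x(t)$ be the piecewise linear curve with $x(t_n)=x_n$. For $t\in[t_n,t_{n+1})$ put
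$$m(t)=|x_n|+\epsilon_n,\qquad\epsilon(t)=\epsilon_n,\qquad c(t)=|c_n|,$$
and put $m(t)=0$ for $t<0$. Then $m\in L^2$ and $\epsilon\in L^1$. Moreover $x(t)\rightharpoonup0$ and $\|x(t)\|\to\lim\|x_n\|$ as $t\to\infty$. For $W>0$ define
$$\Phi_W(t)=\frac1W\int_0^W\langle x(t),x(t+s)\rangle\,ds,\qquad m_W(t)=\frac1{2W}\int_{t-W}^{t+W}m(s)\,ds.$$
By weak convergence, $\Phi_W(a)\to0$ as $W\to\infty$ for each fixed $a$.

**Lemma 3.3.** *For $0\le a\le a'$ and $W>0$,*
$$\|x(a')\|^2\lesssim|\Phi_W(a)|+\int_a^\infty(m^2+\epsilon)+\Big(W\int_{a'}^{a'+W}m^2\Big)^{1/2}+\int_a^{a'+W}c\,m_W,\tag{9}$$
*with a constant independent of $a$, $a'$ and $W$.*

*Proof.* Let $t\in(t_n,t_{n+1})$. By Lemma 3.2, each of $\|x'(t)\|$, $\|x(t)-x_n\|$ and $|x(t)|$ is $\lesssim m(t)$. The operators $K$ and $M_a$ are skew and $\{x_n\}$ is bounded, so (6) gives
$$|\langle K(x(t)-x_n),v\rangle|\lesssim m(t)|v|,\qquad|\langle M_ax_n,v\rangle|\lesssim|v|.$$
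Together with (7) and (8), this yields
$$|\langle x'(t)+Kx(t),v\rangle|\lesssim(m(t)+c(t))|v|+\epsilon(t)\|v\|.$$
Since $K$ is skew, for almost every $t$ we have
$$\frac d{dt}\langle x(t),x(t+s)\rangle=\langle x'(t)+Kx(t),x(t+s)\rangle+\langle x'(t+s)+Kx(t+s),x(t)\rangle.$$
The absolute value of the right-hand side is
$$\lesssim m(t)m(t+s)+\epsilon(t)+\epsilon(t+s)+c(t)m(t+s)+c(t+s)m(t).$$
Integrating over $t\in[a,a']$ and averaging over $s\in[0,W]$, we obtain
$$|\Phi_W(a')-\Phi_W(a)|\lesssim\int_a^\infty(m^2+\epsilon)+\int_a^{a'+W}c\,m_W.$$
Also $|\Phi_W(a')-\|x(a')\|^2|\lesssim\int_{a'}^{a'+W}m$. The Cauchy–Schwarz inequality completes the proof. □

The next lemma supplies the counterexamples. While the step is constant, the iterate travels slowly inside one summand of an orthogonal sum. A short block of smaller steps then turns it into the next summand.

**Lemma 3.4.** *Fix $\lambda>0$, $\tau,\mu\in(0,1)$ and $\beta\in[0,1)$. Let $\{E_k\}$ be positive and summable and satisfy (4) with $\delta=1/8$, and put $W_k=(2^k/E_k)^{1/2}$. Let $d_k>0$ and $L_k\in\mathbb N$ satisfy $\limsup d_k<\lambda$ and, for large $k$,*
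$$L_k\le2W_k,\qquad d_kL_k\ge(W_k/E_k)^{1/2}.\tag{10}$$
*Given $k_0$, put $\lambda_n=\lambda-d_k$ if $n\in I_k=\{2^k,\dots,2^k+L_k-1\}$ for some $k>k_0$, and put $\lambda_n=\lambda$ otherwise.*

*If $k_0$ is large enough, there exist a separable Hilbert space $X$, a compact skew operator $J$ on $X$ with $\|J\|\le\mu/(2\lambda)$, a linear nonexpansive $T:X\to X$ and a unit vector $x_1$ with the following properties. The problem with $C=H_1=H_2=X$, $A=I$ and $f=J$ has $\Gamma=\{0\}$. The run with these steps $\lambda_n$, with $\tau_n=\tau$ and with $\alpha_n=\theta_n=0$ satisfies $\|x_n\|\ge1/2$ for all $n$.*

*Proof.* All constants in this proof are independent of $k_0$, which is taken large. By (4), consecutive terms of $\{E_k\}$ are comparable, as are those of $\{W_k\}$, and
$$2^{k/2}\lesssim W_k\lesssim2^{9k/16}.$$

**Step 1. The space.** Let $Y$ be the complex space $L^2\big([-2,2],\frac14(2-|\zeta|)\,d\zeta\big)$, regarded as a real Hilbert space. Let $D$ be multiplication by $\mathrm i\zeta$. Then $D$ is skew and injective, $\|D\|\le2$, and
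$$\chi(t):=\langle \mathrm e^{tD}\mathbf 1,\mathbf 1\rangle=\Big(\frac{\sin t}t\Big)^2.$$
We have $|\chi(t)|+|\chi'(t)|\lesssim(1+t^2)^{-1}$. Both $\chi$ and $\chi'$ vanish at the nonzero multiples of $\pi$.

Put $s_{k_0}=1$, and $s_k=2^k+L_k$ for $k>k_0$. Put $n_k=2^{k+1}-s_k$, so that $2^{k-1}\le n_k\le2^{k+1}$. Since $n_k/W_k\to\infty$, we can choose $\omega_k\in[1/W_k,2/W_k]$ such that $n_k\omega_k$ is a multiple of $\pi$.

Let $X=\bigoplus_{k\ge k_0}X_k$, where each $X_k$ is a copy of $Y$, and let $K=\bigoplus_k\omega_kD$. Let $q_k\in X_k$ be the copy of $\mathbf 1$, and put $\hat q_k=\mathrm e^{-n_kK}q_k$. By the choice of $\omega_k$,
$$\langle q_k,\hat q_k\rangle=\langle q_k,K\hat q_k\rangle=\langle Kq_k,\hat q_k\rangle=0.\tag{11}$$

**Step 2. The operators.** Write $u\wedge v$ for the skew operator $x\mapsto\langle x,v\rangle u-\langle x,u\rangle v$. Put $J_{k_0}=0$ and, for $k>k_0$,
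$$J_k=\frac1{d_k}\Big(\frac\pi{2L_k}\,q_k\wedge\hat q_{k-1}+(Kq_k)\wedge q_k+(K\hat q_{k-1})\wedge\hat q_{k-1}\Big).$$
By (10), $\omega_{k-1}+\omega_k\lesssim1/L_k$. Hence
$$\|J_k\|\lesssim\frac1{d_kL_k}\le(E_k/W_k)^{1/2}\lesssim2^{-k/4}.\tag{12}$$
Thus $J=\sum_kJ_k$ is compact and skew, and $\|J\|+\|K\|\to0$ as $k_0\to\infty$.

Let $k>k_0$. By (11), every $J_j$ with $j\ne k$ vanishes at $\hat q_{k-1}$ and at $q_k$. Therefore
$$(d_kJ-K)\hat q_{k-1}=\frac\pi{2L_k}q_k,\qquad(d_kJ-K)q_k=-\frac\pi{2L_k}\hat q_{k-1}.\tag{13}$$

Define
$$S=\frac{K-\lambda J}{\tau(1-\beta)},\qquad T=I-S+S^2.$$
For large $k_0$ we have $\|S\|\le1$ and $\|J\|\le\mu/(2\lambda)$. The second bound gives (A3). The first shows that $T$ is nonexpansive, because $S$ is skew and
$$\|Tv\|^2=\|v\|^2-\|Sv\|^2+\|S^2v\|^2.$$

For this problem, $M=M_a=J$ and $G=(1-\beta)(S-S^2)$. Consequently
$$\Lambda_n:=\lambda_nM_a+\tau G_a=K-(\lambda-\lambda_n)J.$$
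Also $|v|^2=(1-\beta)\|Sv\|^2+\|Jv\|^2$, which is comparable to $\|Kv\|^2+\|Jv\|^2$. Since $K$ is injective, $\Gamma=\{0\}$.

**Step 3. A comparison sequence.** Define unit vectors by $\xi_1=q_{k_0}$ and $\xi_{n+1}=\mathrm e^{-\Lambda_n}\xi_n$. By (13) and induction,
$$\xi_{s_k+j}=\mathrm e^{-jK}q_k\qquad(k\ge k_0,\ 0\le j\le n_k),\tag{14}$$
$$\xi_{2^k+j}=\cos\frac{\pi j}{2L_k}\;\hat q_{k-1}+\sin\frac{\pi j}{2L_k}\;q_k\qquad(k>k_0,\ 0\le j\le L_k).\tag{15}$$
We claim that
$$\sum_{n\ge1}\big(|\xi_n|^2+\|\Lambda_n^2\xi_n\|\big)\lesssim\Sigma:=\sum_{k\ge k_0}E_k.\tag{16}$$

First let $n=s_k+j$ with $0\le j<n_k$. Then $\Lambda_n=K$, and
$$\|K\xi_n\|^2+\|K^2\xi_n\|\lesssim W_k^{-2}=2^{-k}E_k.$$
Only $J_k$ and $J_{k+1}$ act on $\xi_n$. By (14),
$$\langle\xi_n,q_k\rangle=\chi(j\omega_k),\qquad|\langle\xi_n,Kq_k\rangle|=\omega_k|\chi'(j\omega_k)|.$$
The same formulas hold for $\hat q_k$, with $n_k-j$ in place of $j$. Estimating the coefficients as in (12), we get
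$$\|J\xi_n\|\lesssim\Big(\frac{E_k}{W_k}\Big)^{1/2}\Big(\frac1{1+j^2\omega_k^2}+\frac1{1+(n_k-j)^2\omega_k^2}\Big).$$
The sum over $j$ of $\|J\xi_n\|^2$ is therefore $\lesssim E_k/(W_k\omega_k)\le E_k$. So these indices contribute $\lesssim E_k$ to (16).

Next let $n\in I_k$. By (10), (12), (13) and (15),
$$\|K\xi_n\|^2\lesssim2^{-k}E_k,\qquad\|J\xi_n\|^2\lesssim\frac{E_k}{W_k},\qquad\|\Lambda_n^2\xi_n\|=\frac{\pi^2}{4L_k^2}\lesssim\frac{E_k}{W_k}.$$
There are $L_k\le2W_k$ such indices, so they also contribute $\lesssim E_k$. This proves (16).

**Step 4. The run.** Take $x_0=x_1=\xi_1$. By Lemma 3.1, we have $\|x_n\|\le1$, $\sum|x_n|^2\lesssim1$ and $\|x_{n+1}-x_n\|\lesssim|x_n|$. Since $\Lambda_n$ is skew, Taylor's formula gives
$$\|\xi_{n+1}-\xi_n\|\le\|\Lambda_n\xi_n\|\lesssim|\xi_n|,\qquad\|\xi_{n+1}-\xi_n+\Lambda_n\xi_n\|\le\tfrac12\|\Lambda_n^2\xi_n\|.$$
Skewness also gives the identity
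$$\begin{aligned}\langle x_{n+1},\xi_{n+1}\rangle-\langle x_n,\xi_n\rangle={}&\langle x_{n+1}-x_n+\Lambda_nx_n,\xi_n\rangle+\langle x_n,\xi_{n+1}-\xi_n+\Lambda_n\xi_n\rangle\\&+\langle x_{n+1}-x_n,\xi_{n+1}-\xi_n\rangle.\end{aligned}$$
By Lemma 3.1(2), the absolute value of this difference is $\lesssim|x_n||\xi_n|+\|\Lambda_n^2\xi_n\|$. Summing and using (16), we obtain
$$|\langle x_n,\xi_n\rangle-1|\lesssim\Sigma^{1/2}+\Sigma\qquad\forall\,n.$$
Since $\Sigma\to0$ as $k_0\to\infty$, a large $k_0$ gives $\|x_n\|\ge\langle x_n,\xi_n\rangle\ge1/2$. □

We can now prove the test for general step sizes.

**Theorem 3.5.** *Let $1\le p<2$. Consider the series*
$$\sum_{n\ge1}\frac1{n\,\varphi(n)^{4p/(p+2)}}\tag{17}$$
*and the condition*
$$\Big(\sum_{n\le N}|\lambda_n-r\tau_n|^p\Big)^{1/p}=O\big(N^{\frac{2-p}{4p}}\varphi(N)\big)\quad\text{for some constant }r.\tag{18}$$

1. *If (17) diverges, then on every affine problem, every run satisfying (A1)–(A3) and (18) converges strongly to a point of $\Gamma$.*
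2. *Suppose that (17) converges. Let $\lambda>0$, $\tau,\mu\in(0,1)$, $\beta\in[0,1)$ and a summable sequence $\{\alpha_n\}\subset[0,1)$ be given. Then there are a linear problem with $\Gamma=\{0\}$ and a run satisfying (A1)–(A3) and (18) that converges weakly but not strongly. Here $C=H_1=H_2$, $A=I$, $f$ is compact and skew, $T$ is nonexpansive, $g=0$, $\theta_n=0$, $\tau_n=\tau$, $\lambda_n\to\lambda$ and $\lambda_n\|f\|\le\mu$.*

*The same test holds for algorithm (2).*

*Proof.* Put $\nu=(2-p)/(4p)\in(0,\frac14]$. The exponent in (17) equals $1/(\nu+\frac12)$. By Cauchy condensation, (17) converges if and only if $\sum_k\varphi(2^k)^{-1/(\nu+1/2)}$ does.

**Case 1. The series diverges.** We use (8) with $h_n=\tau_n$, $K=rM_a+G_a$ and $c_n=\lambda_n-r\tau_n$. By (18) and (A1), there is a fixed integer $k_1\ge0$ such that, with $\varphi_k=\varphi(2^{k+k_1})$,
$$\|c\|_{L^p(0,t)}\lesssim t^\nu\varphi_k\qquad(1\le t\le2^{k+2}).\tag{19}$$

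Apply Lemma 2.4, with $\delta=\nu/2$, to the summable sequence $e_k=\int_{2^{k-1}}^{2^{k+2}}m^2$. Since $\sum E_k<\infty$ and $\sum\varphi_k^{-1/(\nu+1/2)}=\infty$, we have
$$\liminf_{k\to\infty}\varphi_kE_k^{\nu+1/2}=0.\tag{20}$$

Fix $a\ge0$ and $\eta\in(0,1)$. The constants below are independent of $a$, $\eta$ and $k$. Put $W=\eta(2^k/E_k)^{1/2}$. As $k\to\infty$, we have $W\to\infty$ and $W=o(2^k)$.

For large $k$, averaging over $[2^k,2^{k+1}]$ produces a point $a'$ in that interval with
$$W\int_{a'}^{a'+W}m^2\le W^22^{-k}E_k=\eta^2.\tag{21}$$

It remains to estimate the last term of (9). Let $p'\in(2,\infty]$ be conjugate to $p$. For an interval $U$, put $U^+=U+[-W,W]$. Then
$$\|m_W\|_{L^2(U)}\le\|m\|_{L^2(U^+)},\qquad\|m_W\|_{L^\infty(U)}\le W^{-1/2}\|m\|_{L^2(U^+)}.$$
Since $\frac12-\frac1{p'}=2\nu$, it follows that
$$\|m_W\|_{L^{p'}(U)}\le W^{-2\nu}\|m\|_{L^2(U^+)}.\tag{22}$$

Cover $[0,2^{k+2}]$ by $[0,4W]$ and the intervals $U=[2^j,2^{j+1}]$ with $2W\le2^j\le2^{k+1}$. For the latter intervals, $U^+\subset[2^{j-1},2^{j+2}]$. Hölder's inequality, (19) and (22) give
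$$\int_0^{2^{k+2}}c\,m_W\lesssim\varphi_kW^{-2\nu}\Big(W^\nu+\sum_{j=0}^{k+1}2^{j\nu}E_j^{1/2}\Big).$$
By (4), the sum is $\lesssim2^{k\nu}E_k^{1/2}$. The same bound holds for $W^\nu$, because $E_k\gtrsim2^{-k\nu/2}$ implies
$$\frac{W^\nu}{2^{k\nu}E_k^{1/2}}\le2^{-k\nu/2}E_k^{-(1+\nu)/2}\lesssim1.$$
Therefore
$$\int_0^{2^{k+2}}c\,m_W\lesssim\varphi_kW^{-2\nu}2^{k\nu}E_k^{1/2}=\eta^{-2\nu}\varphi_kE_k^{\nu+1/2}.\tag{23}$$

Insert (21) and (23) into (9), and let $k\to\infty$ along a subsequence that realizes (20). We obtain
$$\lim_{n\to\infty}\|x_n\|^2\lesssim\int_a^\infty(m^2+\epsilon)+\eta.$$
Letting $a\to\infty$ and $\eta\to0$ proves that $x_n\to0$.

**Case 2. The series converges.** Apply Lemma 2.4, with $\delta=1/8$, to $e_k=\varphi(2^k)^{-1/(\nu+1/2)}$. In Lemma 3.4 take
$$L_k=\lceil W_k\rceil,\qquad d_k=(W_kE_k)^{-1/2}=(2^kE_k)^{-1/4}.\tag{24}$$
Then $d_k\to0$ and (10) holds for large $k$. Moreover,
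$$d_kL_k^{1/p}\lesssim W_k^{2\nu}E_k^{-1/2}=2^{k\nu}E_k^{-\nu-1/2}\le2^{k\nu}\varphi(2^k).$$
Summing the $p$-th powers over $2^k\le N$ gives (18) with $r=\lambda/\tau$.

For $\alpha_n=0$, the run of Lemma 3.4 converges weakly to $0$ by Lemma 3.2, and it does not converge strongly. For general $\alpha_n$ and $g=0$, the $n$-th iterate is multiplied by $\prod_{j<n}(1-\alpha_j)$. These products are bounded away from zero, so the conclusion is the same.

Finally, Lemmas 3.1–3.3 hold with $Pz_n$ in place of $z_n$, and $P=I$ in Case 2. Both cases therefore apply to (2). □

For the Armijo rule we are no longer free to choose the steps. Nevertheless, the test for $p=1$ remains exact.

**Theorem 3.6.** *Let $\lambda_n$ be chosen by the Armijo rule, let $\tau_n=\tau$ be constant, and let $b(N)=\#\{n\le N:\lambda_n\ne\gamma\}$.*

1. *Suppose that $\sum_nn^{-1}\varphi(n)^{-4/3}=\infty$. Then on every affine problem, every run satisfying (A1), (A2) and $b(N)=O(N^{1/4}\varphi(N))$ converges strongly to a point of $\Gamma$.*
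2. *Suppose that $\sum_nn^{-1}\varphi(n)^{-4/3}<\infty$. Let $\gamma>0$, $l,\mu,\tau\in(0,1)$, $\beta\in[0,1)$ and a summable sequence $\{\alpha_n\}\subset[0,1)$ be given. Then there is a linear problem, with $C$ a closed subspace, $A=I$, $T$ nonexpansive and $\Gamma=\{0\}$, on which a run with $g=0$ and $\theta_n=0$ converges weakly but not strongly, although*
$$\lambda_n\in\{\gamma,\gamma l\}\quad\forall\,n,\qquad b(N)=O(N^{1/4}\varphi(N)).$$

*Proof.* (1) We have $\sum_{n\le N}|\lambda_n-\gamma|\le\gamma\,b(N)$. Apply Theorem 3.5 with $p=1$ and $r=\gamma/\tau$.

(2) For linear data, the Armijo test is unchanged when the iterate is multiplied by a positive number. As in the preceding proof, we may therefore assume that $\alpha_n=0$.

Apply Lemma 2.4, with $\delta=1/8$, to $e_k=\varphi(2^k)^{-4/3}$. In Lemma 3.4 take
$$\lambda=\gamma,\qquad d_k=\gamma(1-l),\qquad L_k=\Big\lceil\frac{2^{k/4}E_k^{-3/4}}{\gamma(1-l)}\Big\rceil.\tag{25}$$
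Here $2^{k/4}E_k^{-3/4}=(W_k/E_k)^{1/2}$. This is $o(W_k)$, because $W_kE_k\to\infty$. So (10) holds for large $k$, and the lemma provides $k_0$, $X$, $J$, a nonexpansive operator $T_X$ and a starting point $\bar x\in X$.

The steps of the lemma equal $\gamma l$ on $\mathcal I=\bigcup_{k>k_0}I_k$ and equal $\gamma$ elsewhere. Since $L_k\lesssim2^{k/4}\varphi(2^k)$, the set $\mathcal I$ has $O(N^{1/4}\varphi(N))$ elements up to $N$. We now enlarge the problem so that the Armijo rule selects exactly these steps.

Let $V$ be the right shift on $\ell^2$, and let $\mathbf e=(1,0,0,\dots)$. Put $\vartheta=\tau(1-\beta)$ and $\rho=\vartheta/(1-\vartheta)$, and let $\psi$ be given by Lemma 2.5. On $Z=X\oplus\ell^2$ define
$$M_0=J\oplus\frac\mu{2\gamma}I,\qquad T_0=T_X\oplus V.$$
Let $Q$ be the self-adjoint operator on $Z$ with quadratic form
$$\langle Qh,h\rangle=\varepsilon\,\langle h,(0,\mathbf e)\rangle\,\langle h,(0,\psi)\rangle.$$
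We choose $\varepsilon>0$ so small that
$$\|Q\|\le\frac{\mu^2}{\gamma^2}\min\Big\{\frac34,\ \frac1{l^2}-1\Big\}.\tag{26}$$
Since $\|M_0\|\le\mu/(2\gamma)$, the positive square root
$$R=\Big(\frac{\mu^2}{\gamma^2}I-M_0^*M_0+Q\Big)^{1/2}$$
exists. Take $H_1=H_2=Z\oplus Z$, $C=Z\oplus\{0\}$, $A=I$ and
$$f(v,v')=(M_0v-Rv',\,Rv),\qquad T(v,v')=(T_0v,\,v').$$
The operator $f$ is monotone, because $\langle f(v,v'),(v,v')\rangle=\langle M_0v,v\rangle\ge0$. The operator $T$ is nonexpansive. Also $\Gamma=(\ker M_0\cap F(T_0))\oplus\{0\}=\{0\}$.

Start from $x_0=x_1=((\bar x,\mathbf e),0)$. Let $\tilde x_n$ and $\tilde w_n$ denote the components of $x_n$ and $w_n$ in the first copy of $Z$. Whatever the steps are,
$$\tilde w_n=((1-\vartheta)I+\vartheta T_0)\tilde x_n,\qquad\tilde x_{n+1}=(I-\lambda_nM_0+\lambda_n^2M_0^2)\tilde w_n.\tag{27}$$
Put $h=M_0\tilde w_n$. Since $1-t+t^2>0$ for all real $t$, the $\ell^2$-component of $h$ is a positive multiple of
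$$(I+\rho V)^n\mathbf e=\Big(\binom nj\rho^j\Big)_{j\ge0}.$$
By Lemma 2.5, $\langle Qh,h\rangle$ is positive for $n\in\mathcal I$ and negative for $n\notin\mathcal I$.

For a trial step $\lambda'$ we have $w_n-y_n=\lambda'(h,0)$ and $f(w_n)-f(y_n)=\lambda'(M_0h,Rh)$. The test (3) is therefore equivalent to
$$(\lambda')^2\Big(\frac{\mu^2}{\gamma^2}\|h\|^2+\langle Qh,h\rangle\Big)\le\mu^2\|h\|^2.$$
It accepts $\lambda'=\gamma$ exactly when $n\notin\mathcal I$. By (26), it always accepts $\lambda'=\gamma l$. Hence the Armijo rule produces the steps of Lemma 3.4.

By (27), the $X$-component of $\tilde x_n$ is then the run of that lemma. Thus $\|x_n\|\ge1/2$ for all $n$, while $x_n\rightharpoonup0$ by Lemma 3.2. □

**Corollary 3.7.** *Let $q\ge0$. For Armijo runs with constant $\tau_n$ satisfying (A1) and (A2), the bound $b(N)=O(N^{1/4}(\log N)^q)$ guarantees strong convergence on all affine problems if and only if $q\le3/4$.*

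*Proof.* Take $\varphi(t)=(1+\log t)^q$ in Theorem 3.6. □

The same lemmas show that both parts of problem (1) are needed for the failure, and they give information for $p\ge2$.

**Corollary 3.8.** *Consider runs on affine problems satisfying (A1)–(A3).*

1. *If the linear part of $f$ or of $T$ is self-adjoint, in particular if $T=I$, then every run converges strongly.*
2. *Let $1\le p<\infty$. The condition that $\sum|\lambda_n-r\tau_n|^p<\infty$ for some $r$ guarantees strong convergence on all affine problems if and only if $p\le2$.*

*Proof.* Suppose that (8) holds with $\sum c_n^2<\infty$. The last term of (9) is then at most $\|c\|_{L^2(a,\infty)}\|m\|_{L^2}$. Letting first $a'\to\infty$, then $W\to\infty$ and finally $a\to\infty$, we get $x_n\to0$.

This proves sufficiency in (2). It also proves (1): if $M_a=0$ or $G_a=0$, then (8) holds with $c_n=0$ and with $h_n=\tau_n$ or $h_n=\lambda_n$, respectively.

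For $p>2$, apply Lemma 3.4 with $E_k=(k+30)^{-2}$ and the choice (24). Then
$$d_k^pL_k\lesssim2^{k(2-p)/4}E_k^{-(p+2)/4},$$
which is summable. □

**Remark 3.9.** The counterexamples depend on $\varphi$ and on the parameters of the algorithm. In Theorem 3.6(2), the subspace $C$ has infinite codimension and the Armijo test is decided by very small margins. We make no claim about its stability under rounding errors. The example in Theorem 3.5(2) has $C=H_1$ and uses no line search. For $p=2$, we have not determined how fast $\sum_{n\le N}|\lambda_n-r\tau_n|^2$ may grow.

## 4. EXAMPLE

Weak and strong convergence coincide in finite dimensions, so we illustrate the results with explicit parameters instead of a computation. Take $\gamma=1$ and $l=\mu=\frac12$, as in the experiment of [13]. Take also $\tau=\frac12$, $\beta=0$, $\theta_n=0$ and $g=0$.

The sequence $E_k=(k+30)^{-4/3}$ is summable and satisfies (4) with $\delta=1/8$. With this choice, (25) becomes
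$$L_k=\big\lceil2^{1+k/4}(k+30)\big\rceil.$$
Consider the problem built from these numbers in the proof of Theorem 3.6.

**Case 1.** Let $\alpha_n=0$. For each $k>k_0$, the search halves the step once in each of the iterations $2^k,\dots,2^k+L_k-1$. It accepts the step $1$ in all other iterations. The first $N$ iterations thus use $2N+O(N^{1/4}\log N)$ projections. The iterates converge weakly to the unique solution $0$, but $\|x_n\|\ge\frac12$ for all $n$.

**Case 2.** Let $\alpha_n=1/(n+1)$ on the same problem. The steps are those of Case 1, and the $n$-th iterate is that of Case 1 divided by $n$. Convergence is strong, in agreement with Theorem 1.1.

**Case 3.** Let $\alpha_n=0$ and replace $T$ by $I$. Convergence is strong by Corollary 3.8, however often the search backtracks.

**Case 4.** Let $\alpha_n=0$, and take any affine problem with $\|A\|=1$ and nonexpansive $T$. If the first $N$ iterations use $2N+O(N^{1/4}(\log N)^{3/4})$ projections, then convergence is strong by Corollary 3.7.
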